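# Neural Observers with Minimax-Order Accuracy and Optimal Size for Uncertain Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neural observers for multivariable systems with a known linear part, an unknown nonlinear term and bounded measurement noise. Chen et al. certified such observers by linear matrix inequalities (LMIs), in the noise-free high-gain limit. Within their architecture, we construct one observer that has the minimax order of error for every linear functional of the state and the uncertainty, and for every noise level in $[\varepsilon,1]$ at once. The observer does not know the noise level, and its transient bound is independent of $\varepsilon$. Unstable invariant zeros are allowed, and those on the imaginary axis need only be semisimple. With $d$ hidden layers the network has $O(d(\ln(1/\varepsilon))^{1/d})$ neurons, so $O(\ln\ln(1/\varepsilon))$ neurons suffice. On integrator chains, this size is optimal among piecewise affine networks at every depth up to $\ln\ln(1/\varepsilon)$. Finally, every linear estimator loses a power of $1/\varepsilon$, and on integrator chains so does every rescaling of a fixed LMI-certified network.

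## I. Introduction

Extended state observers estimate the uncertainty of a plant by treating it as an additional state [3]. Chen et al. [1] replaced their output injection by a residual neural network (NN) and derived LMI certificates from global sector bounds on the activation. Their most general result, [1, Theorem 4], asserts that the estimation error of a multi-input multi-output (MIMO) system vanishes as the gain grows. Wang et al. [2] recently made this certificate trainable for large networks. These guarantees concern exact measurements. They do not say whether the network can outperform a linear observer, or how large it must be.

Sharp accuracy results are available for a single chain of integrators. Levant's differentiator [4] has the optimal order of error at all noise levels. Seeber and Haimovich [5] obtained the best constants among exact differentiators, and linear differentiators are known not to have the optimal order [6]. For MIMO systems, the sliding mode observers of [7], [8] use discontinuous injections and assume strong observability or strong detectability, which excludes unstable zeros. Injections that combine two degrees of homogeneity were developed in [9]–[11], and piecewise linear gains were used against noise in [12]. We know of no previous observer that is proved order-optimal for all functionals and noise levels of a MIMO plant with unstable zeros, and of no lower bound on the size of a neural observer.

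### A. Paper Contribution

**(1)** We replace the limit statement of [1, Theorem 4] by a global error bound under noise (Theorem 1). We show that no causal estimator improves its order, even if it knows the noise level (Theorem 2). The limit statement itself needs an additional hypothesis (Example 1 and Proposition 1).

**(2)** We give a Lyapunov certificate based on curved sectors, which responds to the question about piecewise sectors at the end of [1]. A network with $O(\ln\ln(1/\varepsilon))$ neurons satisfies it (Lemmas 2 and 3).

**(3)** We prove a matching lower bound on the network size for integrator chains (Theorem 3). We also prove polynomial losses for linear estimators and for rescaled LMI-certified networks (Theorem 4).

Sections II and III describe the observer and the problems. Section IV constructs the certificate and the network. Section V states the main results, and Section VI gives an example. The proofs are in the appendices.

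### B. Mathematical Notation

The Euclidean norm is $\|\cdot\|$, the maximum norm of a vector is $|\cdot|_\infty$, and the supremum norm of a measurable signal is $\|\cdot\|_\infty$. We put $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$.

The relation $f\lesssim g$ means $f\le Mg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Unless stated otherwise, the positive constants $M,c$, and those in $O(\cdot)$, depend only on the plant matrices and the bound $L$ below. They never depend on $\varepsilon$, the noise level or the depth.

## II. Neural Observer

We consider the MIMO system of [1] with measurement noise $v$:
$$
\dot x=Ax+Bu+B_w\mathcal K(x,w,t),\qquad y=Cx+v. \tag{1}
$$
The input $u$ is known and $\mathcal K\in\mathbf R^{n_q}$, $n_q\ge1$, is unknown. Along the trajectory, $\mathcal K$ is absolutely continuous with derivative $h$, and a bound $\|h\|_\infty\le L$ with $L>0$ is given. The hypotheses of [1, Theorem 4] imply that $h$ is bounded. We do not require bounded $x$ or $u$.

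The extended state $z=(x,\mathcal K)$ satisfies
$$
\dot z=\mathbf Az+\mathbf Bu+\mathbf Dh,\qquad y=\mathbf Cz+v, \tag{2}
$$
$$
\mathbf A=\begin{bmatrix}A&B_w\\O&O\end{bmatrix},\quad \mathbf B=\begin{bmatrix}B\\O\end{bmatrix},\quad \mathbf D=\begin{bmatrix}O\\I\end{bmatrix},\quad \mathbf C=[C,\ O].
$$
The neural observer is
$$
\dot{\hat z}=\mathbf A\hat z+\mathbf Bu+\pi(y-\mathbf C\hat z), \tag{3}
$$
$$
\pi(s)=W^{d+1}\sigma\big(W^d\cdots\sigma(W^1s)\big)+W^{d+2}s. \tag{4}
$$
This is the architecture of [1], with its gain parameter absorbed into the weights. The network has $d$ hidden layers, a shortcut connection and no biases. We use $\sigma=\operatorname{sat}$, which lies in the sector $[0,1]$. The error $e=z-\hat z$ obeys $\dot e=\mathbf Ae+\mathbf Dh-\pi(\mathbf Ce+v)$.

## III. Problem Formulation

### A. Neural Observability and Invariant Zeros

**Assumption 1.** The pair $(\mathbf C,\mathbf A)$ is detectable.

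This weakens the observability of $(\mathbf C,\mathbf A)$ assumed in [1]. It implies that the pencil
$$
\begin{bmatrix}sI-A&-B_w\\C&O\end{bmatrix}
$$
has full column rank at $s=0$. The points where it loses rank are the *invariant zeros*. The corresponding pencil of $(\mathbf A,\mathbf D,\mathbf C)$ is unimodularly equivalent to the direct sum of this pencil and an identity matrix. Hence (2) is left invertible and has the same zeros, and Morse's normal form takes the following shape.

**Lemma 1** ([14]). *Under Assumption 1, after invertible linear changes of $z$, $h$ and $y$, there are matrices $F,G$ such that*
$$
\mathbf A=A_0+\mathbf DF+G\mathbf C,\qquad A_0=\operatorname{diag}(A_-,A_+,A_c),
$$
$$
\mathbf D=\begin{bmatrix}O\\O\\B_c\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}C_-&O&O\\O&O&C_c\end{bmatrix}. \tag{5}
$$
*The pair $(C_-,A_-)$ is the direct sum of an observable pair and an unobserved block whose eigenvalues are the zeros with negative real part. The eigenvalues of $A_+$ are the remaining zeros. The triple $(A_c,B_c,C_c)$ consists of $n_q$ integrator chains of lengths $r_j$, each measured at its first state and driven at its last.*

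We work in these coordinates and write $z=(z_-,z_+,z_c)$, where $z_c=(z_{j,i})$ and $1\le i\le r_j$. The changes of coordinates affect norms only by constants. Since $\mathbf{CD}=O$, every $r_j$ is at least $2$.

**Example 1.** Let $A=\begin{bmatrix}0&1\\0&-1\end{bmatrix}$, $B_w=C^\top=[1,0]^\top$ and $u=0$. Then $(\mathbf C,\mathbf A)$ is observable. In [1, Theorem 4], take zero hidden weights and stacked shortcut weights $[1,0,1]^\top$. For the gain parameter $\epsilon$ of that theorem, the scaled error matrix has characteristic polynomial $(s+\epsilon)(s^2+s+1)$. The LMI is therefore feasible for every $\epsilon>0$.

However, $x=(0,\exp(-t))$ and $\mathcal K=-\exp(-t)$ give $y\equiv0$. An observer started at zero stays there, so its error at a fixed time does not tend to zero with $\epsilon$. The first conclusion of [1, Theorem 4] thus fails for this plant. The reason is that the constants in its proof depend on $\epsilon$.

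The missing hypothesis is strong observability [13]. The next statement is a classical high-gain fact, included to delimit that conclusion.

**Proposition 1.** *Let Assumption 1 hold and $v=0$. There is a sequence of observers (3) whose errors tend to zero at every $t>0$, for all initial states and all bounded $h$, if and only if there are no invariant zeros.*

*Proof.* See Appendix I.

### B. Optimal Accuracy under Noise

A causal estimator is any rule that determines $\hat z(t)$ from $y|_{[0,t]}$. We take $u=0$ when comparing estimators, since a known input can be subtracted from (2). Observers (3) are started at zero.

**Definition 1 (worst-case error).** For a noise level $\delta$ and a vector $\ell$, set
$$
E(\delta,\ell)=\sup_{R>0}\ \limsup_{t\to\infty}\ \sup\big\{|\ell^\top e(t)|:\|z(0)\|\le R,\ \|h\|_\infty\le L,\ \|v\|_\infty\le\delta\big\}.
$$
The minimax error $E^*(\delta,\ell)$ is the infimum of $E(\delta,\ell)$ over all causal estimators, which may depend on $\delta$ and $\ell$.

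**Definition 2 (loss).** Let $0<\varepsilon\le1/3$. The loss of an estimator on $[\varepsilon,1]$ is the least $\Gamma\in[1,\infty]$ such that
$$
E(\delta,\ell)\le\Gamma\,\big(E^*(\delta,\ell)+\delta\|\ell\|\big)\quad\text{for all }\delta\in[\varepsilon,1]\text{ and all }\ell. \tag{6}
$$

The term $\delta\|\ell\|$ accounts for modes that the uncertainty cannot excite. It is redundant when $(A,B_w)$ is controllable (Theorem 2).

**Assumption 2.** The eigenvalues of $A_+$ on the imaginary axis, if any, are semisimple.

**Problem 1.** Can neural observers keep the loss bounded as $\varepsilon\to0$?

**Problem 2.** How many neurons does this require?

## IV. Sector Constraints and NN Representation

### A. Curved Sectors for One Chain

Fix $r\ge2$. In this section constants depend only on $r$. Define
$$
\psi_0(s)=s,\qquad \psi_i(s)=s+|s|^{1-i/r}\operatorname{sgn}s,\quad 1\le i\le r.
$$
Globally Lipschitz functions $\varphi_1,\dots,\varphi_r$ satisfy the *$(\eta,\varepsilon)$-sector condition* if
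$$
|\varphi_i(s)-\psi_i(s)|\le\eta|\psi_i(s)|\ \ (|s|\ge\varepsilon),\qquad |\varphi_i(s)|\le2\psi_i(\varepsilon)\ \ (|s|\le\varepsilon). \tag{7}
$$
No monotonicity is required. Consider the system
$$
\dot\xi_i=\kappa_i\big(\xi_{i+1}-\varphi_i(\xi_1+\nu)+p_i\big),\quad 1\le i\le r,\qquad \xi_{r+1}=0, \tag{8}
$$
and the function
$$
V(\xi)=\max_{1\le i\le r}\psi_{i-1}^{-1}\big(|\Delta_i|/\eta_i\big), \tag{9}
$$
where $\Delta_r=\xi_r$ and $\Delta_i=\xi_i-\psi_{i-1}(\psi_i^{-1}(\xi_{i+1}))$ for $i<r$.

**Lemma 2.** *There are $\eta\in(0,1/8)$ and positive numbers $\eta_i,\kappa_i$ with the following properties. The function $V$ is Lipschitz, $V(0)=0$, and $|\xi_i|\le\psi_{i-1}(2V(\xi))$. For every $\varepsilon>0$ and all functions satisfying (7), the solutions of (8) obey*
$$
\dot V\le-\tfrac12\max\{V,V^{1-1/r}\}
$$
*at almost every time at which $\max\{\varepsilon,|\nu|\}\le\eta V$ and $|p_i|\le\eta\psi_i(V)$ for all $i$.*

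*Proof.* See Appendix II.

The exponents in $\psi_i$ are Levant's [4]. The added linear term and the recursive choice of gains follow the ideas of [9], [10].

### B. A Small Network inside the Sectors

**Lemma 3.** *Let $\eta$ be as in Lemma 2, $0<\varepsilon\le1/3$ and $d\ge1$. There are networks $\varphi_1,\dots,\varphi_r$ of the form (4), with activation $\operatorname{sat}$, $d$ hidden layers and width $\lesssim(\ln(1/\varepsilon))^{1/d}$, that satisfy (7).*

*Proof.* See Appendix II.

Each layer removes one digit of $\log|s|$ by a linear map that preserves a weighted geometric mean. Digit extraction by deep networks goes back to [15]. Shifted copies are used in [16] to deal with the regions where a digit changes.

## V. Main Result

### A. One Neural Observer Is Order-Optimal at All Noise Levels

Write $F=[F_-,F_+,F_c]$. The pair $(F_+,A_+)$ is detectable. Indeed, an eigenvector $\zeta$ of $A_+$ with $F_+\zeta=0$ would give an unobservable eigenvector $(0,\zeta,0)$ of $\mathbf A$, contrary to Assumption 1. Choose $H_\pm$ such that $A_--H_-C_-$ and $A_+-H_+F_+$ are Hurwitz.

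For chain $j$, take the constants of Lemma 2 with $r=r_j$, and put $k_0=1$, $k_i=\kappa_1\cdots\kappa_i$. We suppress their dependence on $j$. Split the innovation as $s=(s_-,s_c)$, with $s_c=(s_j)$. For a gain $\vartheta\ge1$ define
$$
\pi(s)=Gs+\begin{bmatrix}H_-s_-\\H_+B_c^\top\Phi(s_c)\\\Phi(s_c)\end{bmatrix},\qquad \Phi_{j,i}(s_c)=k_i\vartheta^{\,i+1-r_j}\varphi_{j,i}(\vartheta^{\,r_j-1}s_j). \tag{10}
$$
The middle row uses the last injection of each chain as a virtual measurement of $z_+$. A related use of a virtual output appears in [17].

Set $\zeta=e_+-H_+B_c^\top e_c$. Since $B_c^\top A_c=O$ and $B_c^\top B_c=I$, the network cancels from the equation for $\zeta$:
$$
\begin{aligned}
\dot e_-&=(A_--H_-C_-)e_-+O(\|v\|),\\
\dot\zeta&=(A_+-H_+F_+)\zeta-H_+F_-e_-+O(\|h\|+\|v\|+\|e_c\|),\\
\dot e_c&=A_ce_c+B_c(h+Fe)-\Phi(s_c)+O(\|v\|).
\end{aligned} \tag{11}
$$
The variables $\xi_{j,i}=\vartheta^{\,r_j-i}e_{j,i}/k_{i-1}$ satisfy (8) in the time $\vartheta t$, with
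$$
|\nu|+\sum_{i<r_j}|p_i|\lesssim\vartheta^{\,r_j-1}\|v\|,\qquad |p_{r_j}|\lesssim\vartheta^{-1}(\|h\|+\|v\|+\|e\|). \tag{12}
$$
Also $\|e_c\|\lesssim\|\xi\|$. The constants in all these estimates are independent of $\vartheta$.

The accuracy is described by
$$
\omega(\delta,\ell)=\delta\|\ell_-\|+\|\ell_+\|+\sum_{j}\sum_{i=1}^{r_j}\delta^{1-(i-1)/r_j}|\ell_{j,i}|. \tag{13}
$$

**Theorem 1.** *Let Assumption 1 hold. There is a gain $\vartheta$, depending only on the plant and $L$, with the following property. Let $0<\varepsilon\le1/3$, and let the functions $\varphi_{j,i}$ of each chain satisfy (7) with the $\eta$ of Lemma 2. If $\delta\in[\varepsilon,1]$, $\|h\|_\infty\le L$ and $\|v\|_\infty\le\delta$, then the observer (3), (10) satisfies, for every initial error:*

**(I)** *$\|e(t)\|\le M\big(1+\exp(-ct)\|e(0)\|\big)$ for all $t\ge0$;*

**(II)** *$|\ell^\top e(t)|\le M\big(\omega(\delta,\ell)+\exp(-ct)\|\ell\|\|e(0)\|\big)$ for all $\ell$ and all $t\ge M\ln(2+\|e(0)\|)$.*

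**Theorem 2.** *Let Assumptions 1 and 2 hold.*

**(I)** *For all $\delta\in(0,1]$ and all $\ell$, we have $E^*(\delta,\ell)+\delta\|\ell\|\asymp\omega(\delta,\ell)$. If $(A,B_w)$ is controllable, then $E^*(\delta,\ell)\asymp\omega(\delta,\ell)$.*

**(II)** *For every $\varepsilon\in(0,1/3]$ and $d\ge1$, there is a neural observer (3)–(4) with $d$ hidden layers and at most*
$$
M\,d\,(\ln(1/\varepsilon))^{1/d}
$$
*neurons whose loss on $[\varepsilon,1]$ is at most $M$. It satisfies the bounds of Theorem 1. The choice $d=\lceil\ln\ln(1/\varepsilon)\rceil$ gives bounded width and $O(\ln\ln(1/\varepsilon))$ neurons.*

*Proof of Theorems 1 and 2.* See Appendix III.

**Remark 1.** Theorem 1(I) excludes peaking as $\varepsilon\to0$. The theorem applies to any activation and to trained networks $\varphi_{j,i}$, provided that the scalar inequalities (7) hold.

### B. The Network Size Is Optimal

Let the plant be the integrator chain $x^{(n)}=\mathcal K+bu$, $y=x+v$ of [1, Theorem 3], with $n\ge1$. Its extended system is a single chain of length $r=n+1$, and $\pi=(\pi_1,\dots,\pi_r)$ has a scalar argument. The next lemma constrains every accurate injection, whether or not it resembles (10).

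**Lemma 4.** *Let $L=1$, $\bar\Gamma\ge2$ and $\varkappa\ge1$, and let $\pi$ be globally Lipschitz. Suppose that, for every $\delta\in[\varepsilon,1]$ and every $i$, the worst-case error of (3) for the coordinate $z_i$ is less than $\bar\Gamma\delta^{1-(i-1)/r}$. Suppose also that on $[a,b]\subset[\bar\Gamma\varepsilon,1/2]$ each of the four functions $|\pi_1(\pm s)|$, $|\pi_r(\pm s)|$ is within a factor $\varkappa$ of some monomial $\gamma s^k$, with $\gamma\ge0$ and $k\in\{0,1\}$. Then*
$$
\ln(b/a)\lesssim\ln(\varkappa\bar\Gamma).
$$

*Proof.* See Appendix II.

**Theorem 3.** *For the integrator chain, let $\pi$ be a network (4), with biases allowed, that has $d$ hidden layers, $N$ neurons and a continuous activation with $k$ affine pieces. The loss $\Gamma$ of (3) on $[\varepsilon,1]$ satisfies*
$$
\ln(2\Gamma)\ \ge\ c\,\frac{\ln(1/\varepsilon)}{(1+kN/d)^d}. \tag{14}
$$
*Consequently, for fixed $k$, bounded loss and small $\varepsilon$, one needs $N\gtrsim\ln\ln(1/\varepsilon)$ at any depth, and $N\gtrsim d(\ln(1/\varepsilon))^{1/d}$ if $d\le\ln\ln(1/\varepsilon)$. The last two constants also depend on $k$ and on the bound for the loss.*

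*Proof.* See Appendix III.

### C. Linear and Rescaled LMI Designs Lose a Power

**Theorem 4.** **(I)** *For every plant satisfying Assumptions 1 and 2, every linear causal estimator has loss $\Gamma\gtrsim\varepsilon^{-2/9}$ on $[\varepsilon,1]$. The estimator may be time-varying and infinite-dimensional.*

**(II)** *For the integrator chain, fix networks with a Lipschitz activation that satisfy the LMI of [1, Theorem 3]. For every choice of the gain parameter in that theorem, the loss on $[\varepsilon,1]$ is at least $c'\varepsilon^{-c}$. Here $c'>0$ depends on the networks, but not on the gain parameter or on $\varepsilon$.*

*Proof.* See Appendix III.

## VI. An Illustrative Example

Take the plant of [1, Example 1], with $u=0$:
$$
\dot x_1=x_2+\mathcal K,\qquad \dot x_2=x_1+x_2,\qquad y=x_1+v.
$$
It has an invariant zero at $s=1$, so the observers of [7], [8] do not apply. The form (5) holds with $z_+=x_2$ and the chain $(x_1,\ x_2+\mathcal K)$, and $(A,B_w)$ is controllable. Theorem 2 gives the following orders.

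| Estimated quantity | $x_1$ | $x_2+\mathcal K$ | $x_2$ or $\mathcal K$ |
|---|---|---|---|
| Order of the minimax error | $\delta$ | $\delta^{1/2}$ | $1$ |

One neural observer with three states and $O(\ln\ln(1/\varepsilon))$ neurons attains all three orders for every $\delta\in[\varepsilon,1]$. By the proof of Theorem 4(I), every linear estimator loses a factor of order at least $\varepsilon^{-1/4}$.

## VII. Conclusion and Future Work

The architecture of [1] can attain the minimax order of accuracy without knowing the noise level, which no linear estimator can do. On integrator chains, we have determined the number of neurons needed up to a constant.

Several limitations remain. The design uses the bound $L$, its constants are conservative, and its weights grow as $\varepsilon\to0$. We have not tested it numerically. The size lower bound is proved only for integrator chains and observers of the form (3). When Assumption 2 fails, Theorem 1 still holds, but we do not know whether bounded loss is attainable.

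## Appendix I. Proof of the Proposition

Suppose that there is a zero. A nonzero solution of $\dot z=A_0z$ in the block of zeros, with $h=-Fz$, solves (2) and has $y=0$. Set $h=0$ after time $1$. On $[0,1]$ this trajectory has the same output as the zero trajectory, so the errors at time $1$ cannot tend to zero for both.

Suppose that there are no zeros. Then $z_+$ is absent and $(C_-,A_-)$ is observable. High-gain pole placement in observer canonical form gives $H_-=H_-(\vartheta)$ with
$$
\|\exp((A_--H_-C_-)t)\|\lesssim\vartheta^M\exp(-\vartheta t).
$$
In (10), take $\varphi_{j,i}(s)=s$, and let the $k_i$ be the coefficients of a Hurwitz polynomial. With $v=0$, equations (8) and (12) give $\dot\xi=\vartheta A_1\xi+O(\|\xi\|+\|e_-\|+\|h\|)$ for a fixed Hurwitz matrix $A_1$. Hence, for large $\vartheta$,
$$
\|e(t)\|\lesssim\vartheta^M\exp(-c\vartheta t)\|e(0)\|+\|h\|_\infty/\vartheta .
$$
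This tends to zero at every $t>0$. ∎

## Appendix II. Proofs of Lemmas

### A. Lemma 2

**Step 1: Elementary bounds.** For $a>0$ put $g(a)=\max\{1,a^{-1/r}\}$. For $0\le i\le r$,
$$
ag(a)^i\le\psi_i(a)\le2ag(a)^i,\qquad \psi_i(2a)\le2\psi_i(a).
$$
For $i<r$, the function $\psi_i$ is odd, increasing and concave on $[0,\infty)$, and $\psi_i(a)/(ra)\le\psi_i'(a)\le\psi_i(a)/a$. Thus, if $|s|,|s'|\le2a$ and $|s-s'|=\tau a$ with $\tau\le1$, then
$$
\frac{\tau}{2r}\psi_i(a)\le|\psi_i(s)-\psi_i(s')|\le2\psi_i(\tau a)\le2\tau^{1/r}\psi_i(a). \tag{15}
$$
For $1\le i<r$, the function $m_i=\psi_{i-1}\circ\psi_i^{-1}$ is $C^1$, with $m_i'(0)=0$ and $0\le m_i'(\psi_i(s))\le2r/g(|s|)$ for $s\neq0$. This bound is at most $2r$, and it is at most $4r/g(a)$ when $|s|\le2a$. Since each $\psi_{i-1}^{-1}$ is Lipschitz, so is $V$.

**Step 2: Constants.** Write $\eta_0=\eta$, set $\eta_r=1$, and put
$$
\tau_i=2r(\eta_0+\dots+\eta_{i-1}),\qquad \gamma_i=(\eta_i/2)^r/(4r).
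$$
Choose $\eta_{r-1},\dots,\eta_0$ successively so small that $\tau_r\le1/4$ and $6\tau_i^{1/r}\le\gamma_i$ for $1\le i<r$. In particular, $\eta\le1/16$. Set $\kappa_r=2$ and $\kappa_i=(1+56r\kappa_{i+1})/\gamma_i$ for $i<r$.

**Step 3: Level sets.** Let $V(\xi)=a>0$ and $\sigma_i=\psi_{i-1}^{-1}(\xi_i)$. Then $|\sigma_r|\le a$, and for $i<r$,
$$
|\psi_{i-1}(\sigma_i)-\psi_{i-1}(\sigma_{i+1})|\le\eta_i\psi_{i-1}(a).
$$
Downward induction gives $|\sigma_i-\sigma_{i+1}|\le2r\eta_ia$ and $|\sigma_i|\le5a/4$. Indeed, the points $\sigma_{i+1}\pm2r\eta_ia$ lie in $[-2a,2a]$, so (15) and monotonicity place $\sigma_i$ between them. This proves the bound on $|\xi_i|$.

Now assume the stated bounds on $\varepsilon,\nu,p_i$, and put $s=\xi_1+\nu$. Then $|s-\sigma_i|\le\tau_ia$ and $|s|\le5a/4$. By (7) and (8),
$$
|\dot\xi_i|\le7\kappa_i\psi_i(a),\qquad 1\le i\le r. \tag{16}
$$
For $i<r$, both cases of (7) give $|\varphi_i(s)-\psi_i(s)|\le3\eta^{1/r}\psi_i(a)$. With (15), this yields
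$$
|\varphi_i(s)-p_i-\psi_i(\sigma_i)|\le6\tau_i^{1/r}\psi_i(a)\le\gamma_i\psi_i(a). \tag{17}
$$

**Step 4: Decrease.** Let $i$ attain the maximum in (9). By symmetry, assume $\Delta_i=\eta_i\psi_{i-1}(a)$.

If $i<r$, the upper bound in (15) gives $\sigma_i-\sigma_{i+1}\ge(\eta_i/2)^ra$. The lower bound then gives $\psi_i(\sigma_i)-\xi_{i+1}\ge2\gamma_i\psi_i(a)$. Using (16), (17) and $\psi_{i+1}(a)\le2g(a)\psi_i(a)$, we obtain
$$
\dot\Delta_i\le-\kappa_i\gamma_i\psi_i(a)+\frac{4r}{g(a)}\,7\kappa_{i+1}\psi_{i+1}(a)\le-\psi_i(a).
$$
If $i=r$, then $s\ge3a/4\ge\varepsilon$. Hence
$$
\varphi_r(s)-p_r\ge\big(\tfrac34(1-\eta)-\eta\big)\psi_r(a)\ge\tfrac12\psi_r(a),
$$
and again $\dot\Delta_r\le-\psi_r(a)$.

Every maximal term in (9) therefore has derivative at most
$$
-\frac{\psi_i(a)}{\eta_i\psi_{i-1}'(a)}\le-\frac{a\psi_i(a)}{\psi_{i-1}(a)}\le-\frac{ag(a)}2 .
$$
This is the required inequality. ∎

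### B. Lemma 3

Fix $i$, and put $\alpha=1-i/r$ and $S=\eta^{-r}$. It suffices to construct an odd network $\mathcal N$ such that
$$
\begin{aligned}
0\le\mathcal N(s)&\le\max\{s,\varepsilon\}^\alpha &&(s\ge0),\\
\mathcal N(s)&\ge(1-\eta)s^\alpha &&(\varepsilon\le s\le S).
\end{aligned} \tag{18}
$$
Indeed, $s^\alpha\le\eta s$ for $s\ge S$, so $\varphi_i(s)=s+\mathcal N(s)$ then satisfies (7).

**Step 1: Removing one digit.** Let
$$
m=\lceil2/\eta\rceil,\qquad q=1+1/m,\qquad K=\big\lceil(2+\log_q(S/\varepsilon))^{1/d}\big\rceil .
$$
Then $K\lesssim(\ln(1/\varepsilon))^{1/d}$, uniformly in $d$. For $a,b>0$ define
$$
\tau(a,b)=\log_q(b/a),\qquad \Lambda(a,b)=a^{1-\alpha}b^\alpha,
$$
and put $\Lambda(0)=0$. The linear map $R(a,b)=(q^\alpha a,q^{\alpha-1}b)$ preserves $\Lambda$ and lowers $\tau$ by one. Let $\mathcal C_j$ be the cone $\{0\le\tau\le K^j\}\cup\{0\}$.

For $1\le j\le d$, put $w=K^{j-1}$ and define a continuous map $T_j:\mathcal C_j\to\mathcal C_{j-1}$ as follows, with $k=0,\dots,K-1$:

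- $T_j=R^{kw}$ on $kw\le\tau\le(k+1)w-1/m$;
- $T_j=0$ on the rays $\tau=(k+1)w-1/(2m)$ and $\tau=K^j$;
- $T_j$ is linear on each remaining wedge between consecutive rays.

We claim that $\Lambda\circ T_j\le\Lambda$. A point of a remaining wedge is a sum $X_0+X_1$ of points on its boundary rays, with $T_jX_0=0$. Hence
$$
\Lambda(T_j(X_0+X_1))\le\Lambda(X_1)\le\Lambda(X_0+X_1).
$$
Moreover, if $\tau<K^j$ and the fractional part of $\tau$ is at most $1-1/m$, then $T_j$ preserves both $\Lambda$ and that fractional part, and the new $\tau$ is less than $K^{j-1}$.

**Step 2: Averaging shifted copies.** For $l=0,\dots,m-1$, put $\varepsilon_l=\varepsilon q^{-l/m}$ and $X_l(s)=(\varepsilon_l^\alpha,\varepsilon_l^{\alpha-1}s)$. For $s\in[\varepsilon,S]$,
$$
\Lambda(X_l(s))=s^\alpha,\qquad \tau(X_l(s))=\log_q(s/\varepsilon)+l/m\in[0,K^d).
$$
Let $Y_l=T_d\circ X_l$ on $[\varepsilon,S]$. Extend $Y_l$ continuously so that it is zero on $[0,\varepsilon/2]$, affine on $[\varepsilon/2,\varepsilon]$ and constant on $[S,\infty)$. For $s\ge0$, let $\mathcal N(s)$ be the average over $l$ of the first coordinate of $T_1\circ\dots\circ T_{d-1}(Y_l(s))$.

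On $\mathcal C_0$, the first coordinate lies between $\Lambda/q$ and $\Lambda$. This proves the first line of (18). For $s\in[\varepsilon,S]$, the fractional part of $\tau(X_l(s))$ exceeds $1-1/m$ for at most one $l$. Thus
$$
\mathcal N(s)\ge(1-1/m)s^\alpha/q\ge(1-\eta)s^\alpha .
$$

**Step 3: Realization without biases.** The odd extension of $Y_l$ is piecewise affine, is eventually constant, and has at most $3K+2$ positive knots $s_k$. Its coordinates are therefore linear combinations of the neurons $\operatorname{sat}(s/s_k)$. These neurons form the first layer. We include $o=\operatorname{sat}(2s/\varepsilon)$ among them and pass it to later layers through $\operatorname{sat}(o)=o$.

Each $T_j$ is a linear combination, with vector coefficients, of at most $3K+1$ functions $\max\{\lambda,0\}$. The linear forms $\lambda$ are $a$, $b$, and one form vanishing on each interior ray. Their values in Step 2 are bounded in modulus by some $\beta>0$. Replace each $\max\{\lambda,0\}$ by
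$$
\beta\big(\operatorname{sat}(\lambda/\beta-o)+\operatorname{sat}(o)\big).
$$
The two expressions agree for $s\ge\varepsilon/2$, where $o=1$. They also agree for $0\le s\le\varepsilon/2$, where $\lambda=0$.

Thus each of $T_{d-1},\dots,T_1$ takes one layer, with linear combinations absorbed into the next weight matrix. The network has $d$ hidden layers and width at most $m(3K+2)$. It is odd because it has an odd activation and no biases. ∎

### C. Lemma 4

For $\delta\in[\varepsilon,1]$, divide $e_i$ by $\delta^{1-(i-1)/r}$, time by $\delta^{1/r}$, and $v$ by $\delta$. The error system becomes
$$
\dot e=\mathbf Ae+\mathbf Dh-\pi^\delta(e_1+v),\qquad |h|,|v|\le1, \tag{19}
$$
where $\pi_i^\delta(\sigma)=\delta^{i/r-1}\pi_i(\delta\sigma)$. Here $\mathbf A$ is the upper shift matrix and $\mathbf D$ is the last unit vector. By hypothesis, all solutions starting in a given bounded set lie in the cube $|e|_\infty\le\bar\Gamma$ after a common time.

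There is $s_0$ with $|s_0|\le\bar\Gamma\varepsilon$ and $\pi_r(s_0)=0$. Otherwise, taking $\delta=\varepsilon$ and $h=v=0$, the component $e_r$ would be unbounded. Define
$$
X(s)=|\pi_1(s)|/|s|^{1-1/r},\qquad Y(s)=|\pi_r(s)|.
$$

**Step 1: $X$ is controlled by $Y$.** Fix $\bar\Gamma\varepsilon\le|s|\le1/2$ and take $\delta=2|s|$. Put $q=\pi^\delta(s/\delta)$, $q^0=\pi^\delta(s_0/\delta)$ and $q^\lambda=(1-\lambda)q^0+\lambda q$, where $\lambda\in[0,1]$ and $\lambda|q_r|\le1$. The point
$$
e^\lambda=(0,q_1^\lambda,\dots,q_{r-1}^\lambda)
$$
is an equilibrium of $\dot e=\mathbf Ae+\mathbf Dh-q^\lambda$ for the admissible value $h=\lambda q_r$.

Replace $q^\lambda$ in this linear equation by rapid switching between $q^0$ and $q$, with the same mean. On any prescribed finite interval, the solution from $e^\lambda$ stays arbitrarily close to $e^\lambda$. It solves (19) with $v=s_0/\delta-e_1$ or $v=s/\delta-e_1$, and $|v|\le1$ as long as $|e_1|\le1/2$. Therefore $|e^\lambda|_\infty\le\bar\Gamma$. The choices $\lambda=0$ and $\lambda=1/(1+|q_r|)$ give
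$$
|q^0|_\infty\le\bar\Gamma,\qquad |q_1|\le2\bar\Gamma(1+|q_r|).
$$

**Step 2: $Y$ is controlled by $X$.** Put $Q=|q-q^0|_\infty$, and suppose that
$$
Q>256\bar\Gamma^2+32\bar\Gamma|q_1-q_1^0|.
$$
With $h=0$, remain at $e^0$ for a long time, and then apply $q$ in place of $q^0$ for a duration $T=8\bar\Gamma/Q<1$. At time $t\le T$ after the switch,
$$
|e-e^0+t(q-q^0)|_\infty\le Qt^2\le1/4 .
$$
Thus $|e_1|\le1/2$, so the required noise is admissible. At the end, $|e-e^0|_\infty>2\bar\Gamma$, which is a contradiction. Hence $|q_r|\le Q\lesssim\bar\Gamma^2(1+|q_1|)$. Together with Step 1, this gives
$$
\bar\Gamma^{-2}\lesssim\frac{1+X(s)}{1+Y(s)}\lesssim\bar\Gamma,\qquad \bar\Gamma\varepsilon\le|s|\le\tfrac12 . \tag{20}
$$

**Step 3: $X$ is bounded below somewhere at every scale.** Fix $\delta\in[\varepsilon,1]$. Take a time after which all solutions of (19) from the open unit ball lie in the cube. Let $\Omega$ be the closure of the set of points they reach from that time on. This set is compact, has positive volume, and is forward invariant under (19).

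Let $\bar\pi$ interpolate $\pi^\delta$ between consecutive points of $\mathbf Z+\frac12$, using the weight $3t^2-2t^3$, $0\le t\le1$. Then $\bar\pi$ is $C^1$, and $\bar\pi(e_1)$ belongs to the convex hull of $\{\pi^\delta(e_1+v):|v|\le1\}$.

For a Lipschitz differential inclusion with compact values, every solution of the convexified inclusion is, on compact intervals, a uniform limit of solutions with the same initial state. This is the Filippov–Ważewski theorem [19]. Hence $\Omega$ is forward invariant under the flows $\phi_t^\pm$ of
$$
f^\pm(e)=\mathbf Ae\pm\mathbf D-\bar\pi(e_1).
$$
On $\Omega$ we have $\operatorname{div}f^\pm=-\bar\pi_1'(e_1)\ge-3\mu$, where
$$
\mu=\max\{|\pi_1^\delta(\sigma)|:\tfrac12\le|\sigma|\le\bar\Gamma+1\}.
$$
The functions $\rho^\pm(e)=\bar\Gamma\pm e_r$ are nonnegative on $\Omega$. Invariance and Liouville's formula give
$$
\int_\Omega\rho^\pm\ge\int_{\phi_t^\pm(\Omega)}\rho^\pm\ge\exp(-3\mu t)\int_\Omega\rho^\pm\circ\phi_t^\pm .
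$$
Differentiating at $t=0$ yields $\int_\Omega(1\mp\bar\pi_r)\le3\mu\int_\Omega\rho^\pm$. Adding the two inequalities gives $\mu\ge1/(3\bar\Gamma)$. So there is $s^*$ with
$$
\delta/2\le|s^*|\le2\bar\Gamma\delta,\qquad X(s^*)\ge1/(6\bar\Gamma^2). \tag{21}
$$

**Step 4: Comparison of exponents.** We may assume $b/a\ge4\bar\Gamma^2$. Apply (21) with $\delta=\sqrt{ab}$, so that $|s^*|\in[a,b]$. Assume $s^*>0$, the other sign being symmetric.

On $[a,b]$, the function $X$ is within a factor $\varkappa$ of $\gamma s^\alpha$, where $\gamma>0$ and $\alpha\in\{1/r-1,\,1/r\}$. Let $I=[s^*,b]$ if $\alpha>0$, and $I=[a,s^*]$ otherwise. The ratio of the endpoints of $I$ is at least $\sqrt{b/a}/(2\bar\Gamma)$, and $X\ge1/(6\varkappa^2\bar\Gamma^2)$ on $I$.

Let $\gamma's^k$ be the monomial associated with $Y$. By (20), the functions $\gamma s^\alpha$ and $\max\{1,\gamma's^k\}$ agree on $I$ up to a factor $(\varkappa\bar\Gamma)^M$. Split $I$ into at most two intervals on which the maximum is a monomial of degree $0$ or $1$. Either degree differs from $\alpha$ by at least $1/r$. Each interval therefore has endpoint ratio at most $(\varkappa\bar\Gamma)^{2rM}$, which proves the lemma. ∎

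## Appendix III. Proofs of Theorems

### A. Theorem 1

Let $V_j$ be the function (9) for chain $j$, and put $V=\max_jV_j$. By Lemma 2, $\|e_c\|\lesssim1+V$. The first two equations in (11) form a block triangular Hurwitz system with input $O(1+V)$. A suitable quadratic norm $U$ of $(e_-,\zeta)$ thus satisfies
$$
\dot U\le-2c_0U+M_1(1+V),
$$
and $\|e\|\lesssim1+V+U$. These constants are independent of $\vartheta$.

Set $\lambda=c_0/(2M_1)$ and $\mathcal V=\max\{V,\lambda U\}$. Whenever $\mathcal V=\lambda U\ge1$, we have $\dot U\le-c_0U$.

By (12), $|p_{r_j}|\lesssim\vartheta^{-1}\max\{1,\mathcal V\}$. Fix $\vartheta$ so large that, in every chain,
$$
|p_{r_j}|\le\eta\max\{1,\mathcal V\}. \tag{22}
$$
Since $\varepsilon\le\delta$ and $\psi_i(a)\ge a$, (12) provides a threshold $\beta=M_2\delta$ such that $V_j\ge\beta$ implies the conditions of Lemma 2 on $\varepsilon$, $\nu$ and $p_i$, $i<r_j$. The remaining condition is $|p_{r_j}|\le\eta(1+V_j)$. By (22), it holds if $\mathcal V=V_j$ or if $\mathcal V\le1$.

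It follows that $\dot{\mathcal V}\le-c\mathcal V$ almost everywhere on $\{\mathcal V>\max\{1,\beta\}\}$. Since $\mathcal V(0)\lesssim\|e(0)\|$ and $\beta\le M_2$, this proves (I). It also shows that $\mathcal V\le\max\{1,\beta\}$ from a time $O(\ln(2+\|e(0)\|))$ onward.

If $\beta\ge1$, then $V_j\le\beta$ from that time on. If $\beta<1$, then $\mathcal V\le1$, and Lemma 2 gives $\dot V_j\le-\frac12V_j^{1-1/r_j}$ while $V_j>\beta$. So $V_j\le\beta$ after at most $2r_j$ further time units. In both cases,
$$
|e_{j,i}|\lesssim\psi_{i-1}(2\beta)\lesssim\delta^{1-(i-1)/r_j},\qquad \|e_+\|\lesssim1 .
$$
Finally, (11) gives $\|e_-(t)\|\lesssim\delta+\exp(-ct)\|e(0)\|$. These bounds prove (II). ∎

### B. Theorem 2

**Upper bound.** Insert the networks of Lemma 3 into (10). Placed in parallel, with all linear terms collected in the shortcut, they form a network (4) of the stated size. Theorem 1 gives $E(\delta,\ell)\lesssim\omega(\delta,\ell)$ on $[\varepsilon,1]$. Since $\varepsilon$ is arbitrary and $\delta\|\ell\|\lesssim\omega$, we obtain $E^*+\delta\|\ell\|\lesssim\omega$ on $(0,1]$.

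**Lower bound.** We use the two-point argument of optimal recovery [20]. Let $z$ solve (2) on $[0,t]$, with $\|h\|_\infty\le L$ and $\|\mathbf Cz\|_\infty\le\delta$. The trajectories $\pm z$, with noise $\mp\mathbf Cz$, both give $y=0$. Every estimator therefore errs by at least $|\ell^\top z(t)|$ on one of them.

After multiplication by a small constant, it is enough to have $\|z(0)\|+\|h\|_\infty\lesssim1$ and $\|\mathbf Cz\|_\infty\lesssim\delta$, uniformly in $t\ge1$. We construct two families of such trajectories.

First, if $\ell_+\ne0$, take
$$
z(\tau)=\big(0,\ \exp(A_+(\tau-t))\ell_+/\|\ell_+\|,\ 0\big),\qquad h=-Fz .
$$
By Assumption 2, $\exp(A_+\tau)$ is bounded for $\tau\le0$. Also $\mathbf Cz=0$. Hence $E^*\gtrsim\|\ell_+\|$.

Second, fix $(j,i)$ and put $T=\delta^{1/r_j}\le1$. Choose a polynomial $\chi$ such that, for $1\le k\le r_j$, $\chi^{(k-1)}(0)=0$, and $\chi^{(k-1)}(1)$ equals $1$ if $k=i$ and $0$ otherwise. On $[t-T,t]$, let chain $j$ of $z^0$ consist of $\delta\chi((\tau-t+T)/T)$ and its first $r_j-1$ derivatives. Let $z^0$ vanish in all other components and at earlier times. Then
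$$
\dot z^0=A_0z^0+\mathbf Dh^0,\qquad \|z^0\|+\|h^0\|\lesssim1,\qquad \|\mathbf Cz^0\|\lesssim\delta .
$$
Let $z$ solve $\dot z=(A_0+G\mathbf C)z+\mathbf Dh^0$ with $z(0)=0$. It solves (2) with $h=h^0-Fz$. The difference $z-z^0$ is driven by $G\mathbf Cz^0$ for at most unit time, so it is $O(\delta)$. Consequently,
$$
E^*+\delta\|\ell\|\gtrsim\delta^{1-(i-1)/r_j}|\ell_{j,i}| .
$$
Summing these bounds gives $E^*+\delta\|\ell\|\gtrsim\omega$. With the upper bound, this proves (II) and the first claim of (I).

If $(A,B_w)$ is controllable, so is $(\mathbf A,\mathbf D)$. Steer $z$ from zero to $\delta\ell/\|\ell\|$ during $[t-1,t]$, with $z$ and $h$ of size $O(\delta)$. This gives $E^*\gtrsim\delta\|\ell\|$ and completes (I). ∎

### C. Theorem 3

Assume $\Gamma<\infty$. Rescaling time and the coordinates $z_2,\dots,z_r$ reduces the problem to $L=1$. By (6) and Theorem 2(I), the accuracy hypothesis of Lemma 4 holds with $\bar\Gamma=M\Gamma\ge2$.

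We count affine pieces as in [18]. On an interval where the preceding layer is affine, each neuron creates at most $k-1$ knots. If the layers have $n_1,\dots,n_d$ neurons, the number $J$ of pieces of $\pi$ therefore satisfies
$$
J\le\prod_l(1+kn_l)\le(1+kN/d)^d\le\exp(kN).
$$

If $\bar\Gamma\varepsilon\ge1/2$, then (14) is immediate. Otherwise, cut $[\bar\Gamma\varepsilon,1/2]$ at the absolute values of the knots. On each part, the four functions $\pi_1(\pm s)$, $\pi_r(\pm s)$ have the form $\alpha+\beta s$. Cut again at the at most four points where $|\alpha|=|\beta|s$ with $\beta\ne0$. This gives at most $5J$ intervals $[a,b]$.

If $b>4a$, then on $[2a,b/2]$ each $|\alpha+\beta s|$ is within a factor $2$ of its dominant monomial. Lemma 4 thus gives $\ln(b/a)\lesssim\ln\bar\Gamma$, and this also holds if $b\le4a$. Summing over the intervals yields $\ln(1/\varepsilon)\lesssim J\ln(2\Gamma)$, which is (14).

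For bounded loss, we have $\exp(kN)\ge(1+kN/d)^d\ge c_1\ln(1/\varepsilon)$ with some $c_1\in(0,1]$. This gives the first consequence. If $\varepsilon$ is small and $d\le\ln\ln(1/\varepsilon)$, then $(c_1\ln(1/\varepsilon))^{1/d}\ge\exp(1/2)$. Hence
$$
kN/d\ge(c_1\ln(1/\varepsilon))^{1/d}-1\ge(1-\exp(-1/2))\,c_1(\ln(1/\varepsilon))^{1/d}.
$$
This gives the second. ∎

### D. Theorem 4

**(I)** Choose a chain $j$ and put $\alpha=\lfloor r_j/2\rfloor/r_j\in[1/3,1/2]$. Let $\ell$ select the coordinate of that chain for which $\omega(\delta,\ell)=\delta^\alpha$.

The error of a linear estimator is the sum of its noise-free error and a term linear in $v$. There are therefore $E_0,E_1\in[0,\infty]$ such that
$$
\max\{E_0,E_1\delta\}\le E(\delta,\ell)\le E_0+E_1\delta .
$$
Applying (6) at $\delta=\varepsilon$ and $\delta=1$ gives $E_0\lesssim\Gamma\varepsilon^\alpha$ and $E_1\lesssim\Gamma$. At $\delta=\varepsilon^\alpha$, Theorem 2(I) then gives
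$$
\varepsilon^{\alpha^2}\lesssim E(\delta,\ell)+\delta\lesssim\Gamma\varepsilon^\alpha .
$$
Thus $\Gamma\gtrsim\varepsilon^{-\alpha(1-\alpha)}\ge\varepsilon^{-2/9}$.

**(II)** Let $\tilde\pi$ be the vector of the fixed networks. The LMI and the sector constraints give $P\succ O$ and $\lambda>0$ such that
$$
2\xi^\top P(\mathbf A\xi-\tilde\pi(\xi_1))\le-\lambda\|\xi\|^2\quad\text{for all }\xi .
$$
Fix $s\ne0$ and put $g=\tilde\pi(s)/s$. The inequality holds with $g\xi_1$ in place of $\tilde\pi(\xi_1)$ on the hyperplane $\xi_1=s$. By homogeneity and continuity, it then holds for all $\xi$.

The eigenvalues of $\mathbf A-g\mathbf C$ therefore have real parts at most $-\lambda/(2\lambda_{\max}(P))$. The trace of this matrix is $-g_1$ and its determinant is $\pm g_r$. Hence $|g_1|$ and $|g_r|$ are bounded away from zero, uniformly in $s$. They are bounded above because $\tilde\pi$ is Lipschitz and $\tilde\pi(0)=0$.

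The gain parameter only rescales the input and outputs of $\tilde\pi$. So $|\pi_1(s)|$ and $|\pi_r(s)|$ are within a factor $\varkappa$ of multiples of $|s|$, with $\varkappa$ independent of that parameter. Take $\bar\Gamma=M\Gamma$ as in the proof of Theorem 3. Either $\bar\Gamma\varepsilon\ge1/2$, or Lemma 4 applies to all of $[\bar\Gamma\varepsilon,1/2]$. In both cases $1/\varepsilon\le(\varkappa\bar\Gamma)^M$, which proves the claim. ∎
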